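\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ran}{\rangle}
\newcommand{\lan}{\langle}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mse}{MSE}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Optimal spectrum estimation with LOCC: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The eigenvalues of an unknown density matrix can be estimated by performing tomography on $N^\mu$ out of $N$ copies and measuring the others in the estimated eigenbasis. Ballester proved that for $1/2<\mu<1$ this strategy asymptotically attains the quantum Cram\'er--Rao bound. A simpler, self-contained proof is given here. It consists of one inequality for the bias, valid for every outcome of the tomography, and one fourth moment. It covers all states, including those with repeated or vanishing eigenvalues, and gives an explicit error bound at finite $N$.
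\end{abstract}

\section{Introduction}

Given $N$ copies of a mixed state in dimension $d$, one may measure them collectively, or use only local operations and classical communication (LOCC). If the whole state is to be estimated, the restriction to LOCC costs accuracy even for large $N$ \cite{gap}. If only the spectrum is wanted, it asymptotically costs nothing. This was shown for qubits by \cite{purity} and for all $d$ by \cite{ballester}, where the result is also applied to bipartite pure state entanglement. Other aspects of spectrum estimation have been studied by \cite{kw}, who treat large deviations, and by \cite{pstw} and \cite{bst}, who treat the growth with $d$ of the number of copies needed.

The subject of this paper is theorem 3 of \cite{ballester}, which says that the mean square error matrix (MSE) of a particular two-step strategy asymptotically attains the quantum Cram\'er--Rao bound (QCRB). General results on two-step strategies, such as those of \cite{gm} and \cite{hm}, concern other estimators and assume regularity conditions. The original proof is the only one for general $d$ that I know of. It has two parts:
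\begin{itemize}
\item A perturbation lemma in five steps. The eigenvalues of a first estimate are sorted into clusters, overlaps with the true eigenspaces are bounded, and the size of each cluster is determined. The outcome is a quadratic bound on the bias, valid when the first estimate is close enough to the true state.
\item A tail estimate. The Chernoff bound shows that a large bias has probability smaller than any inverse power of $N$, and a truncation turns this into a statement about the MSE.
\end{itemize}

Here the quadratic bound will be proved directly, with no closeness assumption, so that it can simply be squared and averaged. The clusters, the eigenspace overlaps, the counting of multiplicities, the tail estimate and the truncation all become unnecessary. The strategy, the decomposition of the MSE and the idea that the bias is of second order are Ballester's. The tools that replace his lemmas are classical: the eigenvalue inequality of \cite{weyl}, a residual estimate in the manner of \cite{temple} and \cite{kato}, and the fourth moment familiar from Cantelli's proof of the strong law of large numbers. Each takes a few lines and is proved below.

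Section \ref{sec:prelim} fixes the notation, and section \ref{sec:strategy} describes the strategy and states the result (equation (\ref{eq:main})). In section \ref{sec:mse} the result is reduced to a bound on the bias. Section \ref{sec:heuristic} motivates that bound, and section \ref{sec:rigorous} contains the proof (theorem \ref{thm:main}), with two short calculations left to the appendices. Section \ref{sec:threshold} shows that the condition on $\mu$ cannot be relaxed.

\section{Preliminaries}\label{sec:prelim}

Let $d\geq2$ and write the unknown state as
\[
\rho=\sum_{k=1}^d p_k|k\ran\lan k|,\qquad p_1\geq\dots\geq p_d\geq0,\qquad \sum_{k=1}^d p_k=1,
\]
where the orthonormal basis $\{|k\ran\}$ is also unknown. The ordering only fixes the labels of the eigenvalues. The parameter of interest is $p=(p_1,\dots,p_{d-1})$, and the error of an estimator $\hat p$ based on $N$ copies is measured by
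\[
\mse^{(N)}_{kl}=\esp[(\hat p_k-p_k)(\hat p_l-p_l)],\qquad k,l\in\{1,\dots,d-1\}.
\]

The quantum Fisher information for $p$ is $H(p)_{kl}=\delta_{kl}/p_k+1/p_d$, with inverse
\begin{equation}\label{eq:hinv}
H(p)^{-1}_{kl}=p_k\delta_{kl}-p_kp_l.
\end{equation}
If some eigenvalues vanish, (\ref{eq:hinv}) is taken as the definition of $H(p)^{-1}$. The QCRB \cite{helstrom} is the inequality $\mse^{(N)}\geq H(p)^{-1}/N$ for unbiased estimators and arbitrary measurements, collective ones included. Its asymptotic version for biased estimators is discussed in section 2 of \cite{ballester}. These lower bounds explain the word ``optimal'' and are not used in the proof.

Finally, let $\Delta>0$ be the smallest distance between two \emph{different} eigenvalues of $\rho$, with $\Delta=1$ if $\rho=\id/d$. Each number $|p_l-p_k|$ is either zero or at least $\Delta$, and in both cases
\begin{equation}\label{eq:gap}
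|p_l-p_k|\leq\frac{(p_l-p_k)^2}{\Delta}.
\end{equation}

\section{Estimation strategy}\label{sec:strategy}

The strategy is that of \cite{ballester}. Put $D=d^2-1$ and choose traceless selfadjoint matrices $T_1,\dots,T_D$ with $\tr T_\alpha T_\beta=\delta_{\alpha\beta}$. Then
\[
\rho=\frac{\id}{d}+\sum_{\alpha=1}^D\theta_\alpha T_\alpha,\qquad\theta_\alpha=\tr\rho T_\alpha.
\]
Fix $0<\mu<1$, and let $N_0=\lfloor N^\mu/D\rfloor$ and $N_f=N-DN_0$. Throughout, $N$ is large enough for both numbers to be positive.

The first stage is \emph{plain tomography}. For each $\alpha$, the measurement with elements $(\id\pm T_\alpha)/2$ and outcomes $\pm1$ is performed on $N_0$ copies. The outcomes are independent and have mean $\theta_\alpha$. Their average $\hat\theta_\alpha$ defines the first estimate
\[
\sigma=\frac{\id}{d}+\sum_{\alpha=1}^D\hat\theta_\alpha T_\alpha=\sum_{k=1}^d s_k|\psi_k\ran\lan\psi_k|,\qquad s_1\geq\dots\geq s_d.
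\]
This matrix is selfadjoint but need not be positive. If its orthonormal eigenbasis $\{|\psi_k\ran\}$ is not unique, any fixed rule may be used to choose one.

In the second stage, each of the remaining $N_f$ copies is measured in the basis $\{|\psi_k\ran\}$, and $\hat p_k$ is the fraction of these measurements with outcome $k$. The statement to be proved is that, for $\mu>1/2$ and every $\rho$,
\begin{equation}\label{eq:main}
\lim_{N\to\infty}N\mse^{(N)}=H(p)^{-1}.
\end{equation}

\section{The MSE in terms of the bias}\label{sec:mse}

Given $\sigma$, the outcomes of the second stage are independent, with probabilities
\[
q_k=\lan\psi_k|\rho|\psi_k\ran.
\]
In a single trial, the indicators of outcomes $k$ and $l$ have means $q_k$ and $q_l$ and covariance $q_k\delta_{kl}-q_kq_l$. Averaging first over the second stage and then over $\sigma$ therefore gives
\begin{equation}\label{eq:mse}
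\mse^{(N)}_{kl}=\frac{\esp[q_k\delta_{kl}-q_kq_l]}{N_f}+\esp[(q_k-p_k)(q_l-p_l)].
\end{equation}

Let $b=\max_k\sqrt{\esp[(q_k-p_k)^2]}$ be the size of the conditional bias. Since probabilities lie in $[0,1]$, the quantity $q_k\delta_{kl}-q_kq_l$ differs from (\ref{eq:hinv}) by at most $2|q_k-p_k|+|q_l-p_l|$. Applying the Cauchy--Schwarz inequality to both terms of (\ref{eq:mse}), one gets
\begin{equation}\label{eq:reduction}
\left|\mse^{(N)}_{kl}-\frac{H(p)^{-1}_{kl}}{N_f}\right|\leq\frac{3b}{N_f}+b^2.
\end{equation}
Since $N/N_f\to1$, it is enough to show that $Nb^2\to0$.

\section{Heuristic argument}\label{sec:heuristic}

This section is only motivation. Take a qubit with $p_1>p_2$, and suppose that $|\psi_1\ran=\cos\phi\,|1\ran+\sin\phi\,|2\ran$. Then
\[
|q_1-p_1|=\Delta\sin^2\phi=\frac{\|(\rho-p_1)\psi_1\|^2}{\Delta}.
\]
Tomography should make $\phi$ of order $N^{-\mu/2}$, and hence $Nb^2$ of order $N^{1-2\mu}$.

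The expression with the angle does not generalize well: if $p_k$ is degenerate, $|\psi_k\ran$ need not be near $|k\ran$, however good the tomography. The expression with the residual $(\rho-p_k)\psi_k$ does generalize, because it mentions no eigenvector of $\rho$. By (\ref{eq:gap}) it remains an upper bound for the bias in every dimension. Moreover, the residual is small because it vanishes when $\rho$ and $p_k$ are replaced by $\sigma$ and $s_k$.

\section{Rigorous argument}\label{sec:rigorous}

\subsection{Two intermediate results}

Let $\eps=\sqrt{\tr(\sigma-\rho)^2}$ be the error of the first estimate. The first lemma is deterministic, and holds for any selfadjoint $\sigma$, however large $\eps$ may be.

\begin{lemma}\label{lem:bias}
For every $k$, $\;|q_k-p_k|\leq4\eps^2/\Delta$.
\end{lemma}

It is proved in appendix \ref{app:bias}. The closest earlier statement is lemma 1(v) of \cite{ballester}, which has an extra factor $d-1$ and assumes $\eps<\Delta/(1+\sqrt d)$. The expansion of $q_k-p_k$ and the triangle inequality through $s_k$ already occur there, the latter for one eigenspace at a time. Bounding the error of a Rayleigh quotient by a squared residual over a gap is the idea of the Kato--Temple inequality, reviewed in section 2 of \cite{zak}. There the residual and the gap are measured from $q_k$; here they are measured from $p_k$, so that the gap is not random. Related bounds for sums of leading eigenvalues are used in principal component analysis \cite{rw}.

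The second lemma, proved in appendix \ref{app:moment}, is all that is needed about the tomography.

\begin{lemma}\label{lem:moment}
Plain tomography satisfies $\esp[\eps^4]\leq4D^2/N_0^2$.
\end{lemma}

\subsection{Proof of the main result}

\begin{theorem}[Ballester]\label{thm:main}
For every density matrix $\rho$ and every $\mu$ with $1/2<\mu<1$, the strategy of section \ref{sec:strategy} satisfies (\ref{eq:main}).
\end{theorem}

\begin{proof}
By the two lemmas,
\begin{equation}\label{eq:b}
b\leq\frac{4}{\Delta}\sqrt{\esp[\eps^4]}\leq\frac{8D}{\Delta N_0}=O(N^{-\mu}).
\end{equation}
Hence $Nb^2=O(N^{1-2\mu})\to0$. Multiplying (\ref{eq:reduction}) by $N$ and using $N/N_f\to1$ gives (\ref{eq:main}).
\end{proof}

Together, (\ref{eq:reduction}) and (\ref{eq:b}) are an explicit bound at finite $N$. In particular, for fixed $\rho$,
\[
N\mse^{(N)}=H(p)^{-1}+O(N^{\mu-1}+N^{1-2\mu}),
\]
and the remainder is $O(N^{-1/3})$ for $\mu=2/3$.

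\section{The condition on the first sample size}\label{sec:threshold}

It was argued heuristically in \cite{ballester} that $\mu>1/2$ is also necessary. The following example, which is not needed for theorem \ref{thm:main}, confirms this.

Let $d=2$, let the $T_\alpha$ be the Pauli matrices divided by $\sqrt2$, and let $\rho$ be diagonal with $p_1>p_2$, so that $\theta_1=\theta_2=0$. The Bloch vector $n$ of $|\psi_1\ran$ is a unit vector with $\hat\theta=\|\hat\theta\|n$, and $\|\hat\theta\|^2\leq3$. Therefore
\[
p_1-q_1=\frac{\Delta}{2}(1-n_3)\geq\frac{\Delta}{4}(1-n_3^2)\geq\frac{\Delta}{12}(\hat\theta_1^2+\hat\theta_2^2).
\]
The right hand side has expectation $\Delta/(6N_0)\geq\Delta/(2N^\mu)$, so that
\[
N\,\esp[(q_1-p_1)^2]\geq\frac{\Delta^2}{4}N^{1-2\mu}.
\]
The bound (\ref{eq:b}) holds for all $0<\mu<1$, so $N$ times the first term of (\ref{eq:mse}) still tends to $H(p)^{-1}$. Thus (\ref{eq:main}) fails for this state whenever $\mu\leq1/2$.

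\section{Conclusions}

The asymptotic optimality of Ballester's LOCC strategy has been derived from two facts:
\begin{enumerate}
\item Measuring in the ordered eigenbasis of any selfadjoint matrix at distance $\eps$ from $\rho$ biases each eigenvalue by at most $4\eps^2/\Delta$.
\item Plain tomography on $N^\mu$ copies has $\esp[\eps^4]=O(N^{-2\mu})$.
\end{enumerate}
Degenerate spectra and inaccurate first estimates need no separate treatment. The same proof applies to any first stage that uses $o(N)$ copies and has $\esp[\eps^4]=o(1/N)$.

\appendix

\section{Proof of lemma \ref{lem:bias}}\label{app:bias}

Note that $\|(\sigma-\rho)v\|\leq\eps$ for every unit vector $v$. First we recall why $|s_k-p_k|\leq\eps$ (Weyl's inequality). The spans of $|\psi_1\ran,\dots,|\psi_k\ran$ and of $|k\ran,\dots,|d\ran$ have dimensions adding up to $d+1$, so they share a unit vector $v$, and
\[
s_k-p_k\leq\lan v|\sigma|v\ran-\lan v|\rho|v\ran\leq\eps.
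\]
Exchanging $\rho$ and $\sigma$ gives $p_k-s_k\leq\eps$.

It follows that the vector $(\rho-p_k)\psi_k=(\rho-\sigma)\psi_k+(s_k-p_k)\psi_k$ has norm at most $2\eps$. By (\ref{eq:gap}),
\begin{align*}
|q_k-p_k|&=\Bigl|\sum_{l=1}^d(p_l-p_k)\,|\lan l|\psi_k\ran|^2\Bigr|
\leq\frac1\Delta\sum_{l=1}^d(p_l-p_k)^2\,|\lan l|\psi_k\ran|^2\\
&=\frac{\|(\rho-p_k)\psi_k\|^2}{\Delta}\leq\frac{4\eps^2}{\Delta}.\tag*{$\Box$}
\end{align*}

\section{Proof of lemma \ref{lem:moment}}\label{app:moment}

The error $\hat\theta_\alpha-\theta_\alpha$ is the average of $N_0$ independent copies of a variable $Y=\pm1-\theta_\alpha$ with mean zero. Here $\esp[Y^2]=1-\theta_\alpha^2\leq1$ and $|Y|\leq2$, so $\esp[Y^4]\leq4$. When the fourth power of the average is expanded, every term in which some copy occurs exactly once has mean zero. What remains is
\[
\esp[(\hat\theta_\alpha-\theta_\alpha)^4]=\frac{N_0\,\esp[Y^4]+3N_0(N_0-1)(\esp[Y^2])^2}{N_0^4}\leq\frac{4}{N_0^2}.
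\]
Since the $T_\alpha$ are orthonormal, $\eps^2=\sum_\alpha(\hat\theta_\alpha-\theta_\alpha)^2$, and the Cauchy--Schwarz inequality gives
\[
\esp[\eps^4]\leq D\sum_{\alpha=1}^D\esp[(\hat\theta_\alpha-\theta_\alpha)^4]\leq\frac{4D^2}{N_0^2}.\tag*{$\Box$}
\]

\end{document}
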